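# SHARP CHEEGER UPPER BOUNDS FOR THE LAPLACIAN TENSOR OF AN EVEN-UNIFORM HYPERGRAPH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Qi, and Zhang [*SIAM J. Sci. Comput.*, 39 (2017), pp. A2508–A2537] proved that $\lambda_1(G)\le 2^{k/2}h_G$ for a $k$-uniform hypergraph $G$ with $k$ even. Here $\lambda_1(G)$ is the second smallest Z-eigenvalue of the normalized Laplacian tensor and $h_G$ is the Cheeger constant. We strengthen this inequality in two ways for every even $k\ge4$. First, for arbitrary positive weights, we prove $\lambda_1(G)\le(2^{k/2}+3)k^{1-k/2}h_G$, and we show that no constant below $2^{k/2}k^{1-k/2}$ is admissible. For $k=4$ the best constant is $32/21$. Second, if the edges are distinct and their weights differ by a factor of at most $\rho$, we prove $\lambda_1(G)\le 2^{k/2}(\rho/(k-1)!)^{1/2-1/k}\,h_G^{3/2-1/k}$. The exponent and the constant in this inequality are best possible for every even $k\ge4$ and every $\rho\ge1$, and in particular for unweighted hypergraphs.

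**Key words.** algebraic connectivity, Cheeger inequality, entropy, hypergraph partitioning, Laplacian tensor, Z-eigenvalue

**AMS subject classifications.** 05C50, 05C65, 05D05, 15A18, 15A69

## 1. Introduction.

Spectral partitioning rests on the fact that a sparse cut forces a small eigenvalue. For graphs, this line of work goes back to Fiedler [8] and to Alon and Milman [1]. The second smallest eigenvalue of the normalized Laplacian matrix is at most twice the Cheeger constant [7], and two large cliques joined by an edge show that this estimate cannot be improved.

For hypergraphs, several kinds of spectra have been compared with cuts. Mulas [14], Xu and Zhou [15], and recently Kamal and Bagchi [10] proved Cheeger inequalities for matrices attached to a hypergraph. Chan et al. [2] and Li and Milenkovic [12] treated nonlinear Laplacians, and Lau, Tung, and Wang [11] used reweighted eigenvalues.

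Tensors provide another approach. In 2012, Hu and Qi [9] defined the algebraic connectivity of an even-uniform hypergraph through Z-eigenvalues. Chang, Cooper, and Li [3] compared a different tensor invariant, the analytic connectivity, with the isoperimetric number. In 2017, Chen, Qi, and Zhang [6] introduced the normalized Laplacian tensor studied here and partitioned hypergraphs with its Fiedler vector. They proved [6, Theorem 2.8] that the corresponding Z-eigenvalue of a $k$-uniform hypergraph satisfies

$$\lambda_1(G)\le 2^{k/2}h_G. \tag{1}$$

Later, Chang et al. [4] obtained an analogue of the fractional Cheeger inequality for another normalized tensor. To our knowledge, (1) has remained the best bound on $\lambda_1(G)$ in terms of $h_G$. The other inequalities mentioned above concern different spectral quantities.

In this paper, we improve (1) for every even $k\ge4$. Let $C_k$ be the least constant that can replace $2^{k/2}$ in (1) for arbitrary positive weights. We prove that

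$$2^{k/2}\le k^{k/2-1}C_k\le 2^{k/2}+3,$$

and that $k^{k/2-1}C_k-2^{k/2}$ tends to zero exponentially fast. So the true constant decays faster than exponentially in $k$, whereas the constant in (1) grows exponentially. We also show that $C_4=32/21$.

When the weights are comparable, even the exponent in (1) can be raised. If the edges are distinct and their weights differ by a factor of at most $\rho$, we prove that

$$\lambda_1(G)\le 2^{k/2}\left(\frac{\rho}{(k-1)!}\right)^{\frac12-\frac1k}h_G^{\frac32-\frac1k}. \tag{2}$$

For every even $k\ge4$ and every $\rho\ge1$, both the exponent and the constant in (2) are optimal. At $k=2$ the formula reduces to the graph bound $2h_G$, so the superlinear decay has no counterpart for graphs.

We start from the two-valued test vector of [6]. There, the length of this vector is estimated as if the volume of each side of a cut could sit on one vertex. In fact, each side of a sparse cut must spread its volume over about $k$ or more vertices, and over many more if the weights are comparable. We quantify the first fact by majorization and the second by an entropy argument of Chao and Yu [5]. Hypergraphs without a sparse cut are handled by random test vectors.

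The paper is organized as follows. Section 2 contains the definitions and the extremal examples. The constant $C_k$ is studied in section 3, and (2) is proved in section 4. We conclude in section 5. Two case analyses are placed in the appendices.

## 2. Cuts and the algebraic connectivity.

**2.1. Preliminary and motivation.** Throughout, $k\ge4$ is even and $m=k/2$. A $k$-uniform hypergraph $G=(V,E,\mathbf w)$ consists of the vertex set $V=\{1,\dots,n\}$, a nonempty set $E$ of distinct $k$-element subsets of $V$, and weights $w_e>0$. The degree of a vertex is $d_i=\sum_{e\ni i}w_e$. For $\emptyset\ne X\subsetneq V$, let $\overline X=V\setminus X$ and $\operatorname{vol}X=\sum_{i\in X}d_i$, and let $\operatorname{cut}(X)$ be the total weight of the edges that meet both $X$ and $\overline X$. The Cheeger constant is

$$h_G=\min_{\emptyset\ne X\subsetneq V}\frac{\operatorname{cut}(X)}{\min(\operatorname{vol}X,\operatorname{vol}\overline X)}.$$

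We always assume that $G$ is connected, since otherwise both sides of (1) vanish.

For $\mathbf f\in\mathbb R^n$, let $\bar f_e=\frac1k\sum_{i\in e}f_i$ and

$$\mathcal E(\mathbf f)=\sigma\sum_{e\in E}w_e\sum_{i\in e}(f_i-\bar f_e)^k,\qquad \sigma=\frac{k^k}{(k-1)^k+k-1}.$$

The normalized Laplacian tensor of [6] is the symmetric tensor $\widetilde{\mathcal L}$ with $\widetilde{\mathcal L}\mathbf x^k=\mathcal E(\mathbf f)$, where $x_i=d_i^{1/k}f_i$. A real number $\lambda$ is a Z-eigenvalue if $\widetilde{\mathcal L}\mathbf x^{k-1}=\lambda\mathbf x$ for some real unit vector $\mathbf x$. The second smallest Z-eigenvalue $\lambda_1(G)$ is the algebraic connectivity. By [6, Theorem 2.6],

$$\lambda_1(G)=\min\Big\{\widetilde{\mathcal L}\mathbf x^k:\ \mathbf x^\top\mathbf x=1,\ \sum_i d_i^{1/k}x_i=0\Big\}.$$

We put $\mu_i=d_i^{1/m}$, $\mu(X)=\sum_{i\in X}\mu_i$, and

$$\operatorname{Var}(\mathbf f)=\min_{c\in\mathbb R}\sum_i\mu_i(f_i-c)^2=\sum_i\mu_if_i^2-\frac{(\sum_i\mu_if_i)^2}{\mu(V)}.$$

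Adding a constant to $\mathbf f$ does not change $\mathcal E(\mathbf f)$. Hence

$$\lambda_1(G)=\min_{\mathbf f\text{ nonconstant}}\frac{\mathcal E(\mathbf f)}{\operatorname{Var}(\mathbf f)^m}. \tag{3}$$

Both $\lambda_1(G)$ and $h_G$ are unchanged when all weights are multiplied by the same positive number.

The following estimate is the first step in the proof of (1) in [6].

**LEMMA 2.1.** *Let $\emptyset\ne X\subsetneq V$, and let $c_q$ be the total weight of the edges $e$ with $|e\cap X|=q$. Then*

$$\lambda_1(G)\le\Big(\frac1{\mu(X)}+\frac1{\mu(\overline X)}\Big)^m\sum_{q=1}^{k-1}p_qc_q,\qquad p_q=\frac{q(k-q)^k+(k-q)q^k}{(k-1)^k+k-1}\le1. \tag{4}$$

*In particular, suppose that $X$ attains $h_G$, and let $v=\min(\operatorname{vol}X,\operatorname{vol}\overline X)$. If $\mu(X)^m$ and $\mu(\overline X)^m$ are both at least $Kv$ for some $K>0$, then $\lambda_1(G)\le2^mh_G/K$.*

*Proof.* Insert the indicator vector of $X$ in (3). Its variance is $\mu(X)\mu(\overline X)/\mu(V)$, and an edge with $|e\cap X|=q$ contributes $p_qw_e$ to $\mathcal E$. The bound $p_q\le1$ is [6, Lemma 2.7]. The last assertion follows from $\sum_{q=1}^{k-1}c_q=h_Gv$. ∎

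The choice $K=1$ gives (1). We shall see that much larger values are available.

**2.2. Two extremal examples.**

*Example 1.* Let $G$ be a single edge of weight one, so that $h_G=1/m$. The power mean inequality gives $\mathcal E(\mathbf f)\ge\sigma k^{1-m}\operatorname{Var}(\mathbf f)^m$. Equality holds when $m$ entries of $\mathbf f$ equal $1$ and the others equal $-1$. Thus $\lambda_1(G)/h_G=\sigma mk^{1-m}$. This is $32/21$ for $k=4$ and $648/2605$ for $k=6$.

*Example 2.* Let $s\ge k$ be an integer and let $\rho\ge1$. Take disjoint sets $X$ and $\overline X$ of $s$ vertices each, and make every $k$-subset of $X$ or of $\overline X$ an edge of weight $\rho$. Add one more edge of weight one, called the bridge, with exactly one vertex in $X$. We denote this hypergraph by $B_{s,\rho}$. Its degrees are $d$ and $d+1$, where $d=\rho\binom{s-1}{k-1}$.

**LEMMA 2.2.** *We have $h_{B_{s,\rho}}\le1/(sd)$. If $k$ is fixed and $s\rho\to\infty$, then*

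$$\lambda_1(B_{s,\rho})\ge(1-o(1))\frac{2^m}{s^md}.$$

*Proof.* The cut $(X,\overline X)$ gives the first assertion. For the second, let $\mathcal E(\mathbf f)=1$. Two vertices $i,j$ on the same side lie in $\binom{s-2}{k-2}$ common edges inside that side. Since $\sigma\ge1$, each of these edges contributes at least $\rho(|f_i-f_j|/2)^k$ to $\mathcal E(\mathbf f)$. Hence

$$|f_i-f_j|\le\eta:=2\Big(\rho\tbinom{s-2}{k-2}\Big)^{-1/k},$$

and $\eta\to0$ because $k\ge4$. So $\mathbf f$ differs by at most $\eta$ in each entry from a vector $\mathbf g$ that takes a constant value $a$ on $X$ and a constant value $b$ on $\overline X$.

The $k$th root of the contribution of the bridge to $\mathcal E$ is a fixed seminorm on $\mathbb R^k$. It is at most $1$ at $\mathbf f$, and it equals $|a-b|$ at $\mathbf g$ because $p_1=1$. Therefore $|a-b|\le1+O(\eta)$. Taking $c=(a+b)/2$ in the definition of the variance, we get

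$$\operatorname{Var}(\mathbf f)\le2s(d+1)^{1/m}\big(\tfrac12+O(\eta)\big)^2.$$

Since $d\to\infty$, the lemma follows from (3). ∎

## 3. The best constant for arbitrary weights.

Let $C_k=\sup\lambda_1(G)/h_G$, where $G$ ranges over all connected $k$-uniform hypergraphs with positive weights.

**3.1. Hypergraphs with a sparse cut.** We first bound $\mu(Y)$ from below.

**LEMMA 3.1.** *Let $\emptyset\ne Y\subsetneq V$ and $t=k\operatorname{cut}(Y)/\operatorname{vol}Y$. If $t\le1$, then*

$$\mu(Y)^m\ge e^{-t^2/5}\,k^{m-1}\operatorname{vol}Y.$$

*Proof.* For $1\le j\le k$, let $D_j$ be the total weight of the edges with $|e\cap Y|\ge j$. Then $\sum_jD_j=\operatorname{vol}Y$ and $D_1-D_k=\operatorname{cut}(Y)$. The degrees of any $j$ vertices of $Y$ have sum at most

$$\sum_ew_e\min(j,|e\cap Y|)=D_1+\dots+D_j.$$

So, after padding with zeros, $(D_j)$ majorizes $(d_i)_{i\in Y}$, as in the easy half of the Gale–Ryser theorem. By Karamata's inequality [13] for the concave function $y^{1/m}$, followed by the AM–GM inequality,

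$$\mu(Y)^m\ge\Big(\sum_jD_j^{1/m}\Big)^m\ge k^{m-1}\operatorname{vol}Y\,\Big(\prod_jy_j\Big)^{1/k},\qquad y_j=\frac{kD_j}{\operatorname{vol}Y}. \tag{5}$$

The numbers $y_1\ge\dots\ge y_k$ have mean one, and $y_1-y_k=t>0$. Hence $y_1=1+(1-x)t$ and $y_k=1-xt>0$ for some $x\in(0,1)$. Bounding the logarithm from below by its chord on $[y_k,y_1]$, we obtain

$$\frac1k\sum_j\ln y_j\ge g(t),\qquad g(u):=x\ln(1+(1-x)u)+(1-x)\ln(1-xu).$$

For $0\le u\le1$, the Cauchy–Schwarz inequality gives

$$(1+(1-x)u)(1-xu)=[x+(1-x)(1+u)]\,[(1-x)+x(1-u)]\ge x(1-x)\big(1+\sqrt{1-u^2}\big)^2.$$

It follows that

$$-g'(u)=\frac{x(1-x)u}{(1+(1-x)u)(1-xu)}\le\frac{u}{(1+\sqrt{1-u^2})^2}.$$

We integrate from $0$ to $t$, substitute $u=tz$, and use $t\le1$. This yields

$$-g(t)\le t^2\int_0^1\frac{z\,dz}{(1+\sqrt{1-z^2})^2}=t^2\Big(\ln2-\frac12\Big)\le\frac{t^2}5.$$

The lemma now follows from (5). ∎

Applying Lemma 3.1 to both sides of an optimal cut, and then Lemma 2.1, we get the following corollary.

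**COROLLARY 3.2.** *If $h_G\le1/k$, then $\lambda_1(G)\le e^{(kh_G)^2/5}\,2^mk^{1-m}h_G$.*

**3.2. Random test vectors.** Next, we derive two bounds that do not involve $h_G$. By (3) and Jensen's inequality, every random vector $\mathbf f$ satisfies

$$\lambda_1(G)\,(\mathbb E\operatorname{Var}(\mathbf f))^m\le\lambda_1(G)\,\mathbb E[\operatorname{Var}(\mathbf f)^m]\le\mathbb E\,\mathcal E(\mathbf f). \tag{6}$$

In this subsection, $\epsilon_1,\epsilon_2,\dots$ are independent uniform signs, and the weights are scaled so that $\sum_ew_e=1$. Then $d_i\le\mu_i\le1$ and $\mu(V)\ge\sum_id_i=k$.

**LEMMA 3.3.** *Let*

$$A_k=\frac{2}{(k-1)^k+k-1}\sum_{j=0}^{k-1}\binom{k-1}{j}j^k.$$

*Then $\lambda_1(G)\le A_kn/(n-1)^m$. For $k=6$, the denominator may be replaced by $(n-1)^3+\frac{10}3(n-1)$. Moreover,*

$$A_4=\frac{22}7,\qquad A_6<5.64,\qquad A_8<9.81,\qquad A_k\le\frac43\Big(\frac74\Big)^m\ \text{ for }k\ge6.$$

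*Proof.* Take $f_i=\epsilon_id_i^{-1/k}$ and put $\pi_i=\mu_i/\mu(V)$. Then $\operatorname{Var}(\mathbf f)=n-Z^2$, where $Z=\sum_i\epsilon_i\sqrt{\pi_i}$. Hence $\mathbb E\operatorname{Var}(\mathbf f)=n-1$.

Consider the polynomial

$$P(a_1,\dots,a_k)=\mathbb E\sum_{i=1}^k\Big(\epsilon_ia_i-\frac1k\sum_{j=1}^k\epsilon_ja_j\Big)^k.$$

It is symmetric and homogeneous of degree $k$. Only monomials with all exponents even survive the expectation, so its coefficients are nonnegative. Applying $\prod_ja_j^{r_j}\le\sum_j(r_j/k)a_j^k$ to each monomial and using symmetry, we get

$$P(\mathbf a)\le\frac{P(1,\dots,1)}k\sum_ja_j^k=\mathbb E[(J/m)^k]\sum_ja_j^k.$$

Here $J=|\{j\le k:\epsilon_j\ne\epsilon_1\}|$ is binomial with parameters $k-1$ and $1/2$. Since $\sigma\,\mathbb E[(J/m)^k]=A_k$, we obtain

$$\mathbb E\,\mathcal E(\mathbf f)\le A_k\sum_ew_e\sum_{i\in e}d_i^{-1}=A_kn.$$

The first assertion follows from (6).

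Let $k=6$ and $y=\operatorname{Var}(\mathbf f)/(n-1)\ge0$. Since $\pi_i\le1/6$, we have $\mathbb E(Z^2-1)^2=2-2\sum_i\pi_i^2\ge5/3$. The inequality $y^3\ge1+3(y-1)+2(y-1)^2$ then gives $\mathbb E[\operatorname{Var}(\mathbf f)^3]\ge(n-1)^3+\frac{10}3(n-1)$. This proves the second assertion.

Direct evaluation gives $A_4=264/84$, $A_6=88080/15630$, and $A_8=56508032/5764808$. For $k\ge6$, we have $\sigma\le(k/(k-1))^k\le(6/5)^6<3$. Put $a=2/\ln(7/2)$. The inequality $u\le e^{u-1}$ with $u=J/(ma)$ gives $(J/m)^k\le(a/e)^k(7/2)^J$. Hence

$$\mathbb E[(J/m)^k]\le\Big(\frac ae\Big)^k\Big(\frac94\Big)^{k-1}=\frac49\Big(\frac{9a}{4e}\Big)^k.$$

Since $(9a/(4e))^2=1.746\ldots<7/4$, the last bound follows. ∎

When $n$ is close to $k$, it is better to choose the signs in opposite pairs. We define

$$\varphi(y)=\frac{(1+y)(1-y)^k+(1-y)(1+y)^k}2,\qquad \psi_u=\mathbb E\,\varphi\Big(\frac{\epsilon_1+\dots+\epsilon_{2u}}k\Big).$$

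**LEMMA 3.4.** *Let $r$ be an integer with $1\le r\le m$. If $n\le k+2r$, then*

$$\lambda_1(G)\le\frac{2k}{2k-1}\,\sigma M_r\,k^{1-m},\qquad M_r=\max_{u\in\{0,\dots,r\}}\frac{\psi_u}{1+(m-1)u/k}.$$

*Proof.* Add dummy vertices of degree zero until there are $k+2r$ vertices. They affect neither $\mathcal E$ nor $\operatorname{Var}$. Number the vertices so that $d_1\ge d_2\ge\cdots$. Let $T=\{1,\dots,k\}$ and

$$\tau=\sum_ew_e|e\setminus T|=\sum_{i>k}d_i=\sum_{i\le k}(1-d_i).$$

We take $f_{2l-1}=\epsilon_l$ and $f_{2l}=-\epsilon_l$.

First, we estimate $\mathcal E(\mathbf f)$. An edge $e$ splits an even number $2u$ of the pairs $\{2l-1,2l\}$. Each split pair has a vertex outside $e$, so $u\le r$. Each split pair also has a vertex in the symmetric difference of $e$ and $T$, so $u\le|e\setminus T|$. Now $k\bar f_e$ is a sum of $2u$ independent signs, and $\sum_{i\in e}(f_i-\bar f_e)^k=k\varphi(\bar f_e)$. Therefore

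$$\mathbb E\,\mathcal E(\mathbf f)\le\sigma kM_r\Big(1+\frac{(m-1)\tau}k\Big). \tag{7}$$

Second, we estimate the variance. The numbers $\mu_{2l-1}-\mu_{2l}$ are nonnegative, and their sum is at most $\mu_1\le1$. Hence

$$\mathbb E\operatorname{Var}(\mathbf f)=\mu(V)-\frac{\sum_l(\mu_{2l-1}-\mu_{2l})^2}{\mu(V)}\ge(1-k^{-2})\,\mu(V).$$

We claim that $\mu(V)\ge k+(1-1/m)\tau$. This is clear if $\tau=0$. Otherwise, $\theta=d_{k+1}$ lies in $(0,1)$. The function $F(y)=y^{1/m}-y$ is concave and vanishes at $0$ and $1$. So $F(d_i)\ge F(\theta)(1-d_i)/(1-\theta)$ for $i\le k$, and $F(d_i)\ge F(\theta)d_i/\theta$ for $i>k$. Summing over $i$, we get

$$\mu(V)-k\ge\frac{\tau F(\theta)}{\theta(1-\theta)}=\tau\,\frac{\theta^{1/m-1}-1}{1-\theta}\ge\Big(1-\frac1m\Big)\tau,$$

where the last step uses the convexity of $\theta^{1/m-1}$. This proves the claim.

Two applications of Bernoulli's inequality now give

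$$(\mathbb E\operatorname{Var}(\mathbf f))^m\ge\Big(1-\frac1{2k}\Big)k^m\Big(1+\frac{(m-1)\tau}k\Big).$$

Together with (6) and (7), this proves the lemma. ∎

**3.3. The linear Cheeger inequality.** One more observation is needed for hypergraphs with few vertices.

**LEMMA 3.5.** *If $n<2k$, then $h_G\ge1/\max(m,n-k)$.*

*Proof.* Consider any cut. If both sides have fewer than $k$ vertices, then every edge is cut, while the smaller volume is at most $m\sum_ew_e$. Otherwise, one side $Y$ has at most $n-k<k$ vertices. Then every edge meeting $Y$ is cut, and $\operatorname{vol}Y\le(n-k)\operatorname{cut}(Y)$. ∎

These estimates determine $C_4$ exactly.

**THEOREM 3.6.** *Every connected $4$-uniform hypergraph with positive weights satisfies $\lambda_1(G)\le\frac{32}{21}h_G$. Equality holds if and only if $G$ is a single edge.*

*Proof.* See Appendix A. ∎

**THEOREM 3.7.** *Let $k\ge4$ be even and $b_k=3\min\{1,\,k^2(2/5)^{k/2}\}$. Every connected $k$-uniform hypergraph with positive weights satisfies*

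$$\lambda_1(G)\le\frac{2^{k/2}+b_k}{k^{k/2-1}}\,h_G. \tag{8}$$

*On the other hand, $C_k\ge2^{k/2}/k^{k/2-1}$.*

*Proof.* For $k=4$, (8) follows from Theorem 3.6, since $32/21<7/4$. For $k\ge6$, see Appendix B. The lower bound follows from Lemma 2.2 with $s=k$ and $\rho\to\infty$. ∎

Table 1 compares these results with (1). The lower bounds for $k=4$ and $k=6$ come from Example 1.

TABLE 1. *Bounds on the best constant $C_k$.*

| $k$ | Upper bound from [6] | New upper bound | Lower bound |
|---|---|---|---|
| 4 | 4 | $32/21$ | $32/21$ |
| 6 | 8 | 0.3056 | 0.2487 |
| 8 | 16 | 0.0372 | 0.0312 |
| 10 | 32 | 0.0035 | 0.0032 |

## 4. The best exponent for comparable weights.

The lower bound in Theorem 3.7 uses weights of very different sizes. We now bound their ratio. Let $w_{\max}$ and $w_{\min}$ be the largest and the smallest edge weight.

**4.1. An entropy estimate.** A set that contains many edges must have many vertices of large degree. To make this precise, we use inequality (9) below. It is due to Chao and Yu [5], who used it to prove Lovász's form of the Kruskal–Katona theorem. We include its short proof.

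**LEMMA 4.1.** *Suppose that the edges contained in $Y\subseteq V$ have total weight $W>0$. Then*

$$\mu(Y)^m\ge kW\left(\frac{k-1}2+\Big(\frac{k!\,W}{w_{\max}}\Big)^{1/k}\right)^{m-1}.$$

*Proof.* Choose an edge $e\subseteq Y$ with probability $w_e/W$, and list its vertices in uniformly random order as $(U_1,\dots,U_k)$. Let $H$ denote Shannon entropy with natural logarithms, and put $s_j=\exp H(U_j\mid U_1,\dots,U_{j-1})$. Every ordered tuple has probability at most $w_{\max}/(k!\,W)$. By the chain rule,

$$s_1s_2\cdots s_k\ge k!\,W/w_{\max}.$$

We claim that

$$s_j\ge s_{j+1}+1\qquad\text{for }1\le j<k. \tag{9}$$

Using an independent coin, let $U=U_j$ with probability $\theta=1/(1+s_{j+1})$, and let $U=U_{j+1}$ otherwise. Since the ordering is uniform, $(U_1,\dots,U_{j-1},U)$ has the same law as $(U_1,\dots,U_j)$. Since $U_{j+1}\ne U_j$, the pair $(U_j,U)$ determines the coin. Hence

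$$\begin{aligned}\ln s_j&=H(U\mid U_1,\dots,U_{j-1})\ge H(U\mid U_1,\dots,U_j)\\&=-\theta\ln\theta-(1-\theta)\ln(1-\theta)+(1-\theta)\ln s_{j+1}=\ln(1+s_{j+1}),\end{aligned}$$

which is (9). By (9) and the AM–GM inequality,

$$\Big(\frac{k!\,W}{w_{\max}}\Big)^{1/k}\le\frac1k\sum_js_j\le s_1-\frac{k-1}2. \tag{10}$$

Finally, let $\pi_i$ be the probability that $U_1=i$. Then $d_i\ge kW\pi_i$ for $i\in Y$. By Jensen's inequality,

$$\sum_{i\in Y}\pi_i^{1/m}=\mathbb E\exp\Big(\Big(1-\frac1m\Big)\ln\frac1{\pi_{U_1}}\Big)\ge s_1^{1-1/m}.$$

Thus $\mu(Y)^m\ge kWs_1^{m-1}$, and (10) completes the proof. ∎

**4.2. The superlinear Cheeger inequality.** We can now prove (2).

**THEOREM 4.2.** *Let $k\ge4$ be even and $\rho\ge1$. Let $G$ be a connected $k$-uniform hypergraph with distinct edges and $w_{\max}\le\rho\,w_{\min}$. Then*

$$\lambda_1(G)\le2^{k/2}\left(\frac{\rho}{(k-1)!}\right)^{\frac12-\frac1k}h_G^{\frac32-\frac1k}. \tag{11}$$

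*For $G=B_{s,\rho}$ with $k$ and $\rho$ fixed and $s\to\infty$, we have $h_G\to0$, and the ratio of the two sides of (11) tends to one. Hence the constant cannot be lowered, and no larger exponent of $h_G$ is valid with a constant depending only on $k$ and $\rho$.*

*Proof.* Let

$$s_0=\Big(\frac{(k-1)!}{\rho\,h_G}\Big)^{1/k}.$$

Then (11) reads $\lambda_1(G)\le2^ms_0^{1-m}h_G$. We distinguish three cases.

First, suppose that $h_G>1/k$. Then $s_0\le(k!)^{1/k}\le(k+1)/2\le5k/8$. Theorem 3.6 for $k=4$ and Theorem 3.7 for $k\ge6$ give

$$\lambda_1(G)\le\tfrac85\,2^mk^{1-m}h_G\le2^ms_0^{1-m}h_G.$$

Second, suppose that $h_G\le1/k$ and $s_0\le4k/5$. Since $e^{1/5}<5/4$, Corollary 3.2 gives

$$\lambda_1(G)\le\tfrac54\,2^mk^{1-m}h_G\le2^ms_0^{1-m}h_G.$$

Third, suppose that $s_0>4k/5$. Put $\xi=(k-1)/(2s_0)<1$ and $z=(k-1)h_G$. Because $j(k-j)\le m^2$ and $k-1\le\frac34m^2$, we have

$$(k-1)!=m\prod_{j=1}^{m-1}j(k-j)\le\tfrac34m^{k-1}.$$

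Using $\rho\ge1$, we obtain

$$\frac z\xi=2s_0h_G\le\frac{2(k-1)!}{s_0^{k-1}}\le\frac32\Big(\frac58\Big)^{k-1}<\frac38.$$

It follows that $z<1$, $1+\xi-z\ge1$, and

$$(1-z)(1+\xi-z)\ge\Big(1-\frac{3\xi}8\Big)\Big(1+\frac{5\xi}8\Big)=1+\frac\xi4-\frac{15\xi^2}{64}\ge1. \tag{12}$$

Let $X$ attain $h_G$, and let $v=\min(\operatorname{vol}X,\operatorname{vol}\overline X)$. Then $v=\operatorname{cut}(X)/h_G\ge w_{\min}/h_G$. Take $Y\in\{X,\overline X\}$, and let $W$ be the total weight of the edges inside $Y$. A cut edge has at most $k-1$ vertices in $Y$, so

$$kW\ge\operatorname{vol}Y-(k-1)\operatorname{cut}(X)\ge(1-z)v>0.$$

Therefore $k!\,W/w_{\max}\ge(1-z)s_0^k\ge(1-z)^ks_0^k$. By Lemma 4.1 and (12),

$$\mu(Y)^m\ge(1-z)\,v\,s_0^{m-1}(1+\xi-z)^{m-1}\ge s_0^{m-1}v.$$

Lemma 2.1 with $K=s_0^{m-1}$ now gives (11).

It remains to consider $B_{s,\rho}$. Its Cheeger constant is at most $1/(sd)$, which tends to zero. Moreover,

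$$\frac{(k-1)!\,sd}{\rho}=s(s-1)\cdots(s-k+1)=(1-o(1))s^k.$$

So the right-hand side of (11) is at most $(1+o(1))2^m/(s^md)$. By Lemma 2.2, the left-hand side is at least $(1-o(1))2^m/(s^md)$. Hence their ratio tends to one. ∎

For instance, an unweighted $4$-uniform hypergraph satisfies $\lambda_1(G)\le4\cdot6^{-1/4}h_G^{5/4}$, whereas (1) gives $4h_G$.

## 5. Conclusion.

We have sharpened the Cheeger inequality of Chen, Qi, and Zhang for every even $k\ge4$. For unweighted hypergraphs, and for any fixed bound on the ratio of the weights, the correct power of the Cheeger constant is $3/2-1/k$, and Theorem 4.2 gives the optimal constant. For arbitrary weights, the best constant in the linear inequality is $(2^{k/2}+o(1))k^{1-k/2}$ as $k\to\infty$, and it equals $32/21$ for $k=4$.

We have not determined $C_k$ exactly for any $k\ge6$. In particular, we do not know whether the single edge is still extremal for $k=6$.

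## Appendix A. Proof of Theorem 3.6.

Here $k=4$, $p_1=p_3=1$, and $p_2=16/21$. Equality for a single edge was shown in Example 1. We assume $n\ge5$ and prove strict inequality.

The number $\sqrt{d_id_j}$ is at least the total weight of the edges containing both $i$ and $j$. Hence, for every $Y\subseteq V$,

$$\mu(Y)^2\ge\sum_ew_e|e\cap Y|^2=4\operatorname{vol}Y-\sum_ew_e|e\cap Y|\,|e\setminus Y|. \tag{13}$$

First, suppose that $h_G<11/24$. Let $X$ attain $h_G$. In the notation of Lemma 2.1, put $a=c_1+c_3$ and $b=c_2$, so that $a+b=h_Gv$. By (13), both $\mu(X)^2$ and $\mu(\overline X)^2$ are at least $4v-3a-4b>0$. Thus (4) gives

$$\lambda_1(G)\le\frac{4(21a+16b)}{21(4v-3a-4b)}.$$

This is less than $\frac{32}{21}h_G$, because

$$8h_G(4v-3a-4b)-(21a+16b)=(11-24h_G)a+(16-32h_G)b>0.$$

Next, suppose that $h_G\ge11/24$. If $n\ge7$, then Lemma 3.3 gives $\lambda_1(G)\le\frac{11}{18}<\frac{44}{63}\le\frac{32}{21}h_G$. If $n=6$, then Lemma 3.5 gives $h_G\ge1/2$, and Lemma 3.3 gives $\lambda_1(G)\le\frac{132}{175}<\frac{16}{21}\le\frac{32}{21}h_G$.

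Finally, let $n=5$. Let $\omega_j$ be the weight of the edge $V\setminus\{j\}$, with $\omega_j=0$ if this edge is absent. We may assume that $\sum_j\omega_j=1$ and $\omega_1\le\dots\le\omega_5$. Put $z=\omega_1+\omega_2\le2/5$. A singleton has Cheeger ratio $1$, and a pair $\{i,j\}$ has ratio $1/(2-\omega_i-\omega_j)$. So $h_G=1/(2-z)$.

For $X=\{1,2\}$, we have $c_1=z$ and $c_2=1-z$. By (13), $\mu(X)^2\ge4-3z$ and $\mu(\overline X)^2\ge4+5z$. By (4),

$$\frac{\lambda_1(G)}{h_G}\le2\Big(\frac1{\mu(X)^2}+\frac1{\mu(\overline X)^2}\Big)\frac{(16+5z)(2-z)}{21}\le\frac{32}{21}\cdot\frac{(4+z)(16+5z)(2-z)}{8(4-3z)(4+5z)}.$$

In the last fraction, the denominator exceeds the numerator by $z(56-94z+5z^2)$, which is positive for $0<z\le2/5$. If $z=0$, then $\mu(\overline X)=\sum_{j=3}^5\sqrt{1-\omega_j}>2$, because $0<\omega_5<1$. So the inequality is strict in this case as well. ∎

## Appendix B. Proof of (8) for $k\ge6$.

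Let $R=k^{m-1}\lambda_1(G)/h_G$. We must show that $R\le2^m+b_k$. This bound equals $11$ for $k=6$ and $19$ for $k=8$. Put $n_6=9$, and $n_k=k+5$ for $k\ge8$.

*Case 1: $n\ge2k$.* Let $t=kh_G$. Since $n(n-1)^{-m}$ decreases in $n$, Lemma 3.3 gives

$$R\le\frac{2^mt_k}t,\qquad t_k=\frac{2kA_k}{4^m}\Big(1-\frac1{2k}\Big)^{-m}. \tag{14}$$

For $t\le1$, Corollary 3.2 gives

$$R\le2^me^{t^2/5}\le2^m(1+t^2/4). \tag{15}$$

If $k=6$, then $t_6<1.373$. So $R<11$ by (14) when $t\ge1$, and $R\le10$ by (15) when $t\le1$.

Now let $k\ge8$. We have $t_8<0.8$. For $k\ge10$, Lemma 3.3 and the bound $(1-\frac1{2k})^m\ge\frac34$ give $t_k\le\frac{32}9k(7/16)^m<0.6$. Using (14) for $t\ge t_k$ and (15) for $t\le t_k$, we get

$$R\le2^m+2^mt_k^2/4.$$

For $k=8$, this is less than $18.6$. For $k\ge10$, it gives

$$R-2^m\le\frac{256}{81}k^2\Big(\frac{49}{128}\Big)^m.$$

The right-hand side decreases in $k$ and is less than $2.6$ at $k=10$. It is also at most $3k^2(2/5)^m$, because $\frac{256}{243}(\frac{245}{256})^m\le1$ for $m\ge2$. Hence $R\le2^m+b_k$.

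*Case 2: $n_k\le n<2k$.* If $k=6$, Lemmas 3.3 and 3.5 give

$$R\le\frac{36\cdot5.64\cdot n(n-6)}{(n-1)^3+\frac{10}3(n-1)}.$$

For $n=9,10,11$, this is less than $10.2$, $10.8$, and $10.9$, respectively.

If $k\ge8$, the same lemmas give

$$R\le k^{m-1}A_k\,\frac{n\max(m,n-k)}{(n-1)^m}.$$

The last fraction decreases in $n$. This is clear for $n\le3m$. For $n\ge3m$, its logarithmic derivative is

$$\frac1n+\frac1{n-k}-\frac m{n-1}\le\frac4n-\frac m{n-1}<0.$$

So it suffices to take $n=k+5$. For $k=8$, we get $R\le512\cdot9.81\cdot65/12^4<16$. For $k\ge10$, we get

$$\frac R{2^m}\le\frac43\cdot\Big(\frac78\Big)^m\Big(m+\frac52\Big)\cdot\Big(1+\frac2m\Big)^{-m}.$$

Both $(7/8)^m(m+\frac52)$ and $(1+\frac2m)^{-m}$ decrease for integers $m\ge5$, and at $m=5$ the right-hand side is less than $0.96$. Hence $R<2^m$.

*Case 3: $n<n_k$.* Lemma 3.5 gives $h_G\ge1/m$. We apply Lemma 3.4 with $r=1$ if $k=6$, and with $r=2$ if $k\ge8$. Since $\sigma<3$,

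$$R\le\frac{2k}{2k-1}\cdot3m\,M_r. \tag{16}$$

We have $\psi_0=1$ and

$$\psi_1=\tfrac12+\tfrac12\varphi(1/m),\qquad\psi_2=\tfrac38+\tfrac12\varphi(1/m)+\tfrac18\varphi(2/m).$$

The resulting upper bounds for $k\le10$ are listed in Table 2. In each row, $R$ is below the required value.

TABLE 2. *Upper bounds used in Case 3.*

| $k$ | $\psi_1$ | $\psi_2$ | $M_r$ | $R$ | $2^m+b_k$ |
|---|---|---|---|---|---|
| 6 | 1.466 | not needed | 1.10 | 10.8 | 11 |
| 8 | 1.649 | 2.326 | 1.33 | 17.1 | 19 |
| 10 | 1.771 | 2.731 | 1.52 | 24 | 35 |

Finally, let $k\ge12$. For $|y|\le1$,

$$\varphi(y)=(1-y^2)\,\frac{(1-y)^{k-1}+(1+y)^{k-1}}2\le\cosh(ky).$$

Hence $\psi_u\le(\cosh1)^{2u}$, so that $\psi_1<2.39$ and $\psi_2<5.67$. Since $1+2(m-1)/k\ge11/6$, we get $M_2<3.1$. By (16), $R<10m<2^m$, because $m\ge6$. ∎
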